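\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Minimax Rates for Panel Index Models\\ with Infinite-Dimensional Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how fast an index coefficient can be estimated from $n$ individuals observed for $T$ periods when each individual has her own unknown monotone link function, which may depend on her covariates in any way. With $J$ indexes, links of smoothness $s\ge1$ and serially uncorrelated errors, the minimax rate is $\max\{(nT)^{-1/2},(nT^{s+1})^{-1/(J+2)}\}$, with an explicit logarithmic correction when $J=1$. Under unrestricted serial dependence the first term becomes $n^{-1/2}$. The bounds match up to constants for every $n$ and $T$, and one two-stage score estimator attains all of them. In particular, root-$nT$ estimation is possible if and only if $n=O(T^{2s/J-1})$. The exponents are unchanged when the data are i.i.d.\ over time given the fixed effect, and, for $s\ge J$, in the random utility model of multinomial choice. We also give tests with normal critical values for short and long panels.

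\medskip
\noindent\textbf{Keywords:} maximum score, incidental parameters, minimax rate, monotone index, discrete choice, panel data
\end{abstract}

\section{Introduction}

Manski (1987) showed how to estimate the panel binary choice model
\begin{equation}\label{eq:manski}
y_{it}=\ind\{X_{it}'\theta_0+\alpha_i\ge\epsilon_{it}\},\qquad i\le n,\quad t\le T,
\end{equation}
when the fixed effect $\alpha_i$ is unrestricted and the conditional distribution of $\epsilon_{it}$ is unknown but constant over time. Writing $X_i$ for the whole covariate history, his argument is that
\[
h_0(X_i):=\E[y_{it}-y_{iu}\mid X_i]\gtrless0\quad\Longleftrightarrow\quad(X_{it}-X_{iu})'\theta_0\gtrless0 .
\]
The resulting maximum score estimator converges at the rate $n^{-1/3}$ (Kim and Pollard, 1990). With two periods, root-$n$ estimation is impossible even for a known error distribution, unless it is logistic (Chamberlain, 2010). Intermediate rates have been obtained by smoothing the criterion (Horowitz, 1992; Charlier, Melenberg and van Soest, 1995), and by the two-stage maximum score (TSMS) estimator of Gao, Xu and Xu (2020), which first estimates $h_0$ nonparametrically. The TSMS estimator also applies with several indexes. A leading motivation for it is the multinomial choice panel of Gao and Li (2020), where the fixed effect is infinite-dimensional and enters utility nonseparably.

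Both kinds of smoothing need $h_0$ to be smooth in the covariates. In a panel this restricts how the distribution of the fixed effect varies with $X_i$, which is what a fixed-effects model is meant to leave free. In this paper we ask what can be achieved without that restriction, using the time dimension instead. We study the model
\begin{equation}\label{eq:model}
\E[y_{it}\mid X_i,A_i]=G(X_{it1}'\theta_0,\dots,X_{itJ}'\theta_0;A_i),
\end{equation}
where $A_i$ is arbitrary and the unknown link $G(\cdot\,;A_i)$ is increasing and has H\"older smoothness $s\ge1$. Each individual thus brings an incidental \emph{function}. Our main result is that, with serially uncorrelated errors, the minimax rate for $\theta_0$ is
\begin{equation}\label{eq:headline}
\max\Big\{(nT)^{-\frac12},\ \big(nT^{s+1}\big)^{-\frac1{J+2}}\Big\},
\end{equation}
apart from a logarithmic factor when $J=1$, which we also determine. The constants in the upper and lower bounds depend on neither $n$ nor $T$. Ignoring the logarithm, there are three phases.

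First, when $T\ll n^{J/(2s+2)}$, no estimator is root-$n$ consistent. For fixed $T$ the rate is $n^{-1/(J+2)}$ however smooth the links are. Smoothness improves the exponent only when the panel lengthens.

Second, once $T$ reaches $n^{J/(2s+2)}$, root-$n$ estimation is possible, even under arbitrary serial dependence. If serial dependence is unrestricted, as in Manski (1987), further periods do not improve the rate. If it is weak, the rate keeps improving according to \eqref{eq:headline}.

Third, the parametric rate $(nT)^{-1/2}$ is attainable exactly when $n=O(T^{2s/J-1})$. For binary choice with twice differentiable links, the two thresholds are $T\approx n^{1/6}$ and $T\approx n^{1/3}$. With more than $2s$ indexes the parametric rate is never reached.

Lastly, we show that these conclusions survive two natural restrictions of the model. The exponents remain optimal when the data are i.i.d.\ over time given $A_i$, as is commonly assumed for long panels. When $s\ge J$, they also remain optimal if the full outcome of a random utility model is observed.

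\bigskip

Our results connect two literatures. One treats monotone index panels with $T$ fixed: besides the papers above, see Abrevaya (2000), Shi, Shum and Song (2018), and Khan, Ouyang and Tamer (2021). Chen, Gao and Wen (2025) develop the two-stage approach further, again for smooth $h_0$. The other literature lets $T$ grow, mostly with finite-dimensional fixed effects (Hahn and Newey, 2004; Fern\'andez-Val and Weidner, 2018; Beyhum, Dhaene, Pakel and Weidner, 2026). Chernozhukov, Deaner, Gao, Hausman and Newey (2026) estimate structural and causal effects in nonseparable panels. The models closest to ours are those of Chen, Gao and Li (2013) and Lian, Qiao and Zhang (2017), who prove asymptotic normality of particular estimators in long single-index panels with heterogeneous links. We know of no earlier work that gives the optimal rate in \eqref{eq:model} as a function of $(n,T)$, or a necessary condition on $T$ for the parametric rate.

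Several of our tools come from elsewhere. Correcting the difference of two close observations by a polynomial fitted at a coarser scale is the device used for variance estimation by Aronow and Lopatto (2026) and by Dobriban, Mukherjee, Robins and Wang (2026). The proof of Theorem \ref{thm:iid} follows the strategy of Aronow and Lopatto, who match density-weighted moments by means of cardinal polynomials and absorb the signed corrections into the priors. Estimation by comparisons over nets goes back to Le Cam (1973) and Birg\'e (1983). Our main lower bound uses no moment matching. It rests on a sharp count of the periods at which a smooth link cannot absorb a change in $\theta_0$, and this is why it loses only a constant.

\section{Minimax Rate in the Panel Binary Choice Model}\label{sec:binary}

We first present the theory for one index. Throughout this section $J=1$, but we keep $J$ in the formulas that will be reused in Section \ref{sec:multi}. The Appendix proves all results for general $J$.

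\subsection{Model Setup}

Let $d\ge2$, $n\ge1$ and $T\ge2$. Write $X_{it}'=(W_{it},Z_{it})\in\mathcal X:=[-1,1]^d$, where $W_{it}$ is scalar and $Z_{it}$ is a row vector. As in Horowitz (1992), we fix the scale by one coefficient, so that $\theta_0=(1,\beta_0')'$. The parameter space $\mathbb B$ is the closed unit ball of $\R^{d-1}$. The index
\[
v_{it}(\beta):=W_{it}+Z_{it}\beta
\]
takes values in $\mathcal V:=[-d,d]^J$. The H\"older norm $\norm f_s$ is the largest sup-norm of a derivative of $f$ of order less than $s$, plus the largest H\"older constant, with exponent $s+1-\lceil s\rceil$, of a derivative of order $\lceil s\rceil-1$. Thus $s=1$ means Lipschitz. Write $G_i:=G(\cdot\,;A_i)$ and $y_i:=(y_{it})_{t\le T}$.

\begin{assumption}\label{as:main}
For a constant $M$ and an integer $m\in\{1,\dots,T\}$:
\begin{itemize}
\item[(a)] $(y_i,X_i,A_i)_{i\le n}$ are i.i.d., $y_{it}\in[0,1]$, and $\E[y_{it}\mid X_i,A_i]=G_i(v_{it}(\beta_0))$ with $\beta_0\in\mathbb B$.
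\item[(b)] $\norm{G_i}_s\le M$ on $\mathcal V$.
\item[(c)] $G_i(v+w)-G_i(v)\ge w/M$ whenever $w\ge0$ and $v,v+w\in\mathcal V$.
\item[(d)] Given $X_{i1},\dots,X_{i,t-1}$, the density of $X_{it}$ lies between $1/M$ and $M$ on $\mathcal X$.
\item[(e)] The largest eigenvalue of $\Var(y_i\mid X_i,A_i)$ is at most $m$.
\end{itemize}
\end{assumption}

\noindent In model \eqref{eq:manski}, $G_i$ is the conditional distribution function of $\epsilon_{it}-\alpha_i$. The distribution of $A_i$ given $X_i$ is unrestricted, and (d) allows serially dependent and nonstationary covariates. Condition (e) holds with $m=1$ if outcomes are conditionally uncorrelated over time, and it is no restriction when $m=T$.

Let $\mathcal P_m$ be the class of models satisfying Assumption \ref{as:main}, and define the minimax risk
\[
\mathcal R(\mathcal P):=\inf_{\tilde\beta}\sup_{\mathcal P}\E\norm{\tilde\beta-\beta_0}.
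\]
We take $M$ larger than a constant determined by $(s,J,d)$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $(s,J,d,M)$.

\subsection{Asymptotic Theory}

We begin with the idea behind the rate. The $T$ index values of one individual are about $1/T$ apart. If we predict her mean outcome in one period by interpolating her outcomes in the others, the bias is typically of order $T^{-s}$. This bias need not average out across individuals, because $G_i$ can depend on $X_i$. Some periods, however, are much easier to predict. A fraction $\tau$ of them have a neighbor within distance $\tau/T$, and for these the bias can be reduced to $\tau T^{-s}$. So each individual has about $T^{s+1}a$ periods that can be predicted with bias $a\le T^{-s}$. Pooling them gives a standard error of $(nT^{s+1}a)^{-1/2}$, which equals $a$ at $a=(nT^{s+1})^{-1/3}$.

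On the line, nested clusters of three or more index values add a logarithmic factor to this count. To state the exact count, let $k:=\lfloor s\rfloor$, $\gamma:=\min\{k,T-1\}-1$, and
\[
\varphi(x):=x^J\Big(1+\frac1s\log\frac1x\Big)^{\gamma}\quad(0<x\le1),\qquad\varphi(x):=1\quad(x>1).
\]
The function $\varphi$ is nondecreasing, and
\begin{equation}\label{eq:doubling}
\varphi(\nu x)\le\nu^J\varphi(x)\qquad\text{for }\nu\ge1 .
\end{equation}
Define
\begin{equation}\label{eq:info}
\mu(a):=T\varphi(T^{s/J}a),\qquad I(a):=na^2\Big(\min\{\mu(a),1\}+\frac{\mu(a)}m\Big),
\end{equation}
and let $r=r(n,T,m)$ solve $I(r)=1$. Here $\mu(a)$ is the number of predictable periods per individual, and $I(a)$ is the squared signal-to-noise ratio for a change of size $a$ in $\beta_0$. Note that $I(a)/a^2$ is nondecreasing and that $(2nT)^{-1/2}\le r\le1$.

\bigskip

We now construct the estimator. Let $Q\ge1$ be the constant, depending only on $(s,J)$, specified in Appendix \ref{app:count}. Put
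\[
\eta:=\frac1{24QJM^2\sqrt d},\qquad M_1:=(Q+1)JM\sqrt d,\qquad\kappa:=\frac1{8M(2M+M_1+2)} .
\]

\begin{defn}[Contrast]
Fix $\beta\in\mathbb B$, a unit vector $b\in\R^{d-1}$ and a tolerance $a>0$. A \emph{contrast} for individual $i$ consists of a target period $t$, a set $U$ of at most $Q$ other periods, called donors, and weights with $\sum_{u\in U}|w_u|\le Q$, such that
\begin{gather}
Z_{it}b\ge\tfrac14\quad\text{and}\quad-\eta\le Z_{iu}b\le\eta\ \text{ for all }u\in U,\label{eq:C1}\\
\Big|f(v_{it}(\beta))-\sum_{u\in U}w_uf(v_{iu}(\beta))\Big|\le a\norm f_s\quad\text{for all }f.\label{eq:C2}
\end{gather}
Its \emph{residual} is $g:=y_{it}-\sum_{u\in U}w_uy_{iu}$.
\end{defn}

The first stage selects contrasts with disjoint sets of periods for each individual, by any measurable rule based on $X_i$ alone. It stops when no contrast can be added or when $\lceil\mu(a)\rceil$ have been selected. It is enough to search among the explicit interpolation formulas in Appendix \ref{app:count}. Let $K$ be the total number selected over all individuals. The score $S(\beta,b,a)$ is the average of their residuals, and is zero if $K=0$.

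The second stage minimizes the largest score over successively finer grids. Let $\mathcal D$ be a minimal $\eta$-net of the unit vectors. For $l\ge0$ let $\delta_l:=2^{-l}$, $a_l:=\kappa\delta_l$, and let $\mathcal N_l$ be a maximal $a_l$-separated subset of $\mathbb B$. Starting from $\hat\beta^{(0)}:=0$, choose
\begin{equation}\label{eq:est}
\hat\beta^{(l)}\in\arg\min\Big\{\max_{b\in\mathcal D}S(\beta,b,a_l):\ \beta\in\mathcal N_l,\ \norm{\beta-\hat\beta^{(l-1)}}\le3\delta_l\Big\}.
\end{equation}
The estimator $\hat\beta$ is the value at $l=\lceil\log_2(nT)\rceil$. It uses $s$ and $M$, but not $m$.

Three lemmas describe the score. The first says that there are enough contrasts.

\begin{lem}\label{lem:count}
Under Assumption \ref{as:main}(d), for every $(\beta,b,a)$,
\[
\P\{K<cn\mu(a)\}\le\frac{C}{n\mu(a)} .
\]
\end{lem}

\noindent The second says that every residual has a positive mean when $b$ points from $\beta$ toward $\beta_0$ and the tolerance is small enough. A bar denotes expectation given $(X_i,A_i)_{i\le n}$.

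\begin{lem}\label{lem:drift}
Let $\Delta:=\beta_0-\beta$. Under Assumption \ref{as:main}, every contrast satisfies $|\bar g|\le M_1\norm\Delta+Ma$. If $b$ is within $\eta$ of $\Delta/\norm\Delta$, then $\bar g\ge\norm\Delta/(8M)-Ma$.
\end{lem}

\noindent The third controls the noise.

\begin{lem}\label{lem:noise}
Under Assumption \ref{as:main}, for every $(\beta,b)$ and $a\le1$,
\[
\P\{K=0\text{ or }|S-\bar S|>a\}\le C/I(a).
\]
\end{lem}

The estimator may discard almost all periods. The next lemma explains why this costs nothing in rate: outside a set of about $\mu(\delta)$ periods, a small change of link can reproduce \emph{any} change of size $\delta$ in the mean outcomes.

\begin{lem}\label{lem:interp}
Fix $c_0>0$ and $\delta\in(0,1]$. Under Assumption \ref{as:main}(d), there is a set $B\subseteq\{1,\dots,T\}$, determined by $(W_{it})_{t\le T}$, with
\[
\E|B|\le C\mu(\delta),
\]
where $C$ also depends on $c_0$, such that the following holds almost surely. For all numbers $e_t$ with $|e_t|\le\delta$, there is a smooth $f$ supported in $[-2,2]^J$ with
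\[
\norm f_s\le c_0\qquad\text{and}\qquad f(W_{it})=e_t\ind\{t\notin B\}\quad\text{for all }t .
\]
\end{lem}

\noindent Together these lemmas give our main result.

\begin{thm}[Minimax Rate]\label{thm:rate}
For all $n\ge1$, $T\ge2$ and $1\le m\le T$, we have $\mathcal R(\mathcal P_m)\asymp r$. More precisely:
\begin{itemize}
\item[(i)] For all $x>0$, $\ \sup_{\mathcal P_m}\P\{\norm{\hat\beta-\beta_0}>xr\}\le Cx^{-2}$.
\item[(ii)] For every covariate distribution satisfying Assumption \ref{as:main}(d), there are two models in $\mathcal P_m$ with that covariate distribution and binary outcomes such that any estimator $\tilde\beta$ has $\P\{\norm{\tilde\beta-\beta_0}\ge cr\}\ge1/4$ under at least one of them.
\end{itemize}
\end{thm}

\noindent For $J=1$ the two models in (ii) are of the form \eqref{eq:manski}. Knowing the covariate distribution does not improve the rate. Solving $I(r)=1$ gives the following.

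\begin{cor}\label{cor:binary}
Let $J=1$ and $L:=\log(e+n/T^{2s-1})$. Then
\begin{align*}
\mathcal R(\mathcal P_1)&\asymp\max\big\{(nT)^{-1/2},\ (nT^{s+1}L^\gamma)^{-1/3}\big\},\\
\mathcal R(\mathcal P_T)&\asymp\max\big\{n^{-1/2},\ (nT^{s+1}L^\gamma)^{-1/3}\big\}.
\end{align*}
Along any sequence of $(n,T,m)$:
\begin{itemize}
\item[(i)] $\mathcal R(\mathcal P_m)=O(n^{-1/2})$ if and only if $n=O(T^{2s+2}\log^{2\gamma}T)$.
\item[(ii)] $\mathcal R(\mathcal P_1)=O((nT)^{-1/2})$ if and only if $n=O(T^{2s-1})$.
\end{itemize}
\end{cor}

Two comparisons may help. When $n\gg T^{2s-1}$, the rate $\mathcal R(\mathcal P_1)$ is faster than $T^{-s}$, the accuracy with which a link could be recovered even from $T$ noiseless observations. When also $s>1$ and $T\to\infty$, it is faster than $(nT^2)^{-1/3}$, the cube-root rate in the number of within-individual pairs. For intermediate $m$, formula \eqref{eq:info} shows a plateau: the rate stays at $n^{-1/2}$ while $1\le\mu(n^{-1/2})\le m$.

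\bigskip

We next turn to inference. Compute $r$ with $m=1$, and take a slightly smaller tolerance $a:=r/\omega$, where $\omega\to\infty$ and $\omega^Jr^2\to0$. Keep only the first $\lceil n\mu(a)\rceil$ selected contrasts if there are more, and studentize their residuals:
\[
\mathcal T(\beta,b):=\sum g\Big/\Big(\sum g^2\Big)^{1/2},\qquad 0/0:=0 .
\]

\begin{thm}[Asymptotic Distribution]\label{thm:normal}
Consider any sequence of models in $\mathcal P_1$, with $nT\to\infty$, in which the outcomes are independent over time given $(X_i,A_i)$ and have conditional variances at least $1/M$. Then:
\begin{itemize}
\item[(i)] $\mathcal T(\beta_0,b)\overset{d}{\longrightarrow}\mathcal N(0,1)$ for each $b\in\mathcal D$.
\item[(ii)] $\max_{b\in\mathcal D}\mathcal T(\beta,b)\overset{p}{\longrightarrow}\infty$ for every sequence $\beta\in\mathbb B$ with $\norm{\beta-\beta_0}/(\omega^{J/2}r)\to\infty$.
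\end{itemize}
\end{thm}

\noindent Comparing $\max_b\mathcal T(\beta,b)$ with a Bonferroni normal critical value therefore yields confidence sets with uniform asymptotic coverage in this class, whether $T$ is fixed or grows. The test detects deviations at a rate arbitrarily close to $r$.

\bigskip

The proof of Theorem \ref{thm:rate}(ii) lets the link depend on the realized covariate history. Fixed-effects models allow this, but the usual sampling scheme for long panels does not. Let $\mathcal P^{\rm iid}\subset\mathcal P_1$ be the class in which, given $A_i$, the pairs $(y_{it},X_{it})$ are i.i.d.\ over $t$ and the density of $X_{it}$ lies between $1/M$ and $M$.

\begin{thm}[Conditionally I.I.D.\ Panels]\label{thm:iid}
For every $\alpha>0$ there is $c_\alpha>0$ such that, for all $n\ge1$ and $T\ge2$,
\[
c_\alpha(nT)^{-\alpha}\,r(n,T,1)\le\mathcal R(\mathcal P^{\rm iid})\le C\,r(n,T,1).
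\]
\end{thm}

\noindent Thus dependence between an individual's link and her covariate \emph{distribution} already produces the same exponents.

\section{Minimax Rate in Multi-Index Models}\label{sec:multi}

Now let $J\ge2$. The covariates form a matrix $(W_{it},Z_{it})\in\mathcal X:=[-1,1]^{J\times d}$ with rows $X_{itj}'$ and first column $W_{it}$, so $v_{it}(\beta)\in\R^J$. Inequalities involving vectors, including \eqref{eq:C1}, are read componentwise. We replace Assumption \ref{as:main}(c) by the following.

\begin{assumption}[Multivariate Monotonicity]\label{as:mono}
$G_i(v+w)-G_i(v)\ge M^{-1}\min_jw_j$ whenever $w\ge0$ and $v,v+w\in\mathcal V$.
\end{assumption}

\noindent Then $\E[y_{it}-y_{iu}\mid X_i]$ satisfies the multi-index single-crossing condition of Gao, Xu and Xu (2020) in the differenced covariates. The estimator \eqref{eq:est} is unchanged, except that we now set
\[
\gamma:=0 .
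\]
The logarithm disappears for a geometric reason. On the line, a third nearby point always helps to remove the slope between two close points. In higher dimensions it helps only if the three are nearly collinear, which is too rare to matter.

\begin{thm}[Multi-Index Models]\label{thm:multi}
With these conventions, Lemmas \ref{lem:count}--\ref{lem:interp} and Theorems \ref{thm:rate}--\ref{thm:iid} hold for every $J\ge2$. In particular,
\begin{align*}
\mathcal R(\mathcal P_1)&\asymp\max\big\{(nT)^{-1/2},\ (nT^{s+1})^{-1/(J+2)}\big\},\\
\mathcal R(\mathcal P_T)&\asymp\max\big\{n^{-1/2},\ (nT^{s+1})^{-1/(J+2)}\big\}.
\end{align*}
The rate $n^{-1/2}$ is attainable over $\mathcal P_m$ if and only if $n=O(T^{(2s+2)/J})$. The rate $(nT)^{-1/2}$ is attainable over $\mathcal P_1$ if and only if $n=O(T^{2s/J-1})$.
\end{thm}

\noindent The rate depends on the number of indexes, but not on the number of covariates $d$.

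In multinomial choice one observes more than a scalar outcome, and utility maximization restricts the links. Consider the additive random utility model, a special case of Gao and Li (2020):
\begin{equation}\label{eq:rum}
j_{it}=\arg\max_{0\le j\le J}U_{itj},\qquad U_{it0}=0,\qquad U_{itj}=X_{itj}'\theta_0-\epsilon_{itj}.
\end{equation}
The distribution of $\epsilon_{it}\in\R^J$ given $(X_i,A_i)$ is determined by $A_i$, and absorbs any additive fixed effects. Let $\mathcal P^{\rm mc}_m$ be the class of such models in which every conditional choice probability has H\"older norm at most $M$, and $y_{it}:=\ind\{j_{it}\ne0\}$ satisfies the assumptions above. The choices $j_{it}$ are observed.

\begin{thm}[Multinomial Choice]\label{thm:mc}
Let $s\ge J$, and let $\underline r$ be defined as $r$, but with $\gamma=\min\{k,T-1\}-1$. Then
\[
c\,\underline r\le\mathcal R(\mathcal P_m^{\rm mc})\le Cr .
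\]
The two bounds differ by at most a power of $\log(nT)$, and $\mathcal R(\mathcal P_1^{\rm mc})=O((nT)^{-1/2})$ if and only if $n=O(T^{2s/J-1})$.
\end{thm}

\section{Conclusion}

In a panel with infinite-dimensional fixed effects, the information about the index coefficient is governed by the number of periods whose mean outcome can be accurately predicted from the same individual's other periods. Counting them gives the minimax rate for all $n$ and $T$, and the exact panel lengths at which root-$n$ and root-$nT$ estimation become possible.

Some questions remain open. We have not determined the subpolynomial factor in Theorem \ref{thm:iid} or the logarithm in Theorem \ref{thm:mc}. When $s<J$, the restrictions implied by \eqref{eq:rum} may permit a faster rate. Our estimator takes $s$ and $M$ as known, and its constants were chosen for the proofs rather than for practice. Time effects and lagged outcomes are not covered.

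\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abrevaya, J. (2000): ``Rank estimation of a generalized fixed-effects regression model,'' \emph{Journal of Econometrics}, 95, 1--23.

Aronow, P. M. and P. Lopatto (2026): ``Nearly-minimax variance estimation under rough random design,'' arXiv:2607.13170.

Beyhum, J., G. Dhaene, C. Pakel and M. Weidner (2026): ``Approximate operator inversion for average effects in nonlinear panel models,'' arXiv:2605.05037.

Birg\'e, L. (1983): ``Approximation dans les espaces m\'etriques et th\'eorie de l'estimation,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 65, 181--237.

Boucheron, S., G. Lugosi and P. Massart (2013): \emph{Concentration Inequalities}, Oxford University Press.

Chamberlain, G. (2010): ``Binary response models for panel data: Identification and information,'' \emph{Econometrica}, 78, 159--168.

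Charlier, E., B. Melenberg and A. van Soest (1995): ``A smoothed maximum score estimator for the binary choice panel data model with an application to labour force participation,'' \emph{Statistica Neerlandica}, 49, 324--342.

Chen, J., J. Gao and D. Li (2013): ``Estimation in single-index panel data models with heterogeneous link functions,'' \emph{Econometric Reviews}, 32, 928--955.

Chen, X., W. Y. Gao and L. Wen (2025): ``ReLU-based and DNN-based generalized maximum score estimators,'' arXiv:2511.19121.

Chernozhukov, V., B. Deaner, Y. Gao, J. Hausman and W. K. Newey (2026): ``Linear estimation of structural and causal effects for nonseparable panel data,'' arXiv:2607.28291.

Dobriban, E., R. Mukherjee, J. M. Robins and Z. Wang (2026): ``Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach,'' arXiv:2609.08783.

Fern\'andez-Val, I. and M. Weidner (2018): ``Fixed effects estimation of large-$T$ panel data models,'' \emph{Annual Review of Economics}, 10, 109--138.

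Gao, W. Y. and M. Li (2020): ``Robust semiparametric estimation in panel multinomial choice models,'' arXiv:2009.00085.

Gao, W. Y., S. Xu and K. Xu (2020): ``Two-stage maximum score estimator,'' arXiv:2009.02854.

Hahn, J. and W. Newey (2004): ``Jackknife and analytical bias reduction for nonlinear panel models,'' \emph{Econometrica}, 72, 1295--1319.

Horowitz, J. L. (1992): ``A smoothed maximum score estimator for the binary response model,'' \emph{Econometrica}, 60, 505--531.

Khan, S., F. Ouyang and E. Tamer (2021): ``Inference on semiparametric multinomial response models,'' \emph{Quantitative Economics}, 12, 743--777.

Kim, J. and D. Pollard (1990): ``Cube root asymptotics,'' \emph{Annals of Statistics}, 18, 191--219.

Le Cam, L. (1973): ``Convergence of estimates under dimensionality restrictions,'' \emph{Annals of Statistics}, 1, 38--53.

Lian, H., X. Qiao and W. Zhang (2017): ``Homogeneity pursuit in single index models based panel data analysis,'' arXiv:1706.00857.

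Manski, C. F. (1987): ``Semiparametric analysis of random effects linear models from binary panel data,'' \emph{Econometrica}, 55, 357--362.

McFadden, D. (1981): ``Econometric models of probabilistic choice,'' in \emph{Structural Analysis of Discrete Data with Econometric Applications}, MIT Press.

Shi, X., M. Shum and W. Song (2018): ``Estimating semi-parametric panel multinomial choice models using cyclic monotonicity,'' \emph{Econometrica}, 86, 737--761.

Tsybakov, A. B. (2009): \emph{Introduction to Nonparametric Estimation}, Springer.

\endgroup

\appendix
\section*{Appendix}
\section{Proofs}

All arguments cover every $J\ge1$, so they also prove Theorem \ref{thm:multi}. We drop the subscript $i$ when considering one individual. The lower bounds use Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2): if two models have coefficients $\delta$ apart and their data distributions are within $1/2$ in total variation, then every estimator errs by at least $\delta/2$ with probability at least $1/4$ under one of them.

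\subsection{Proof of Lemma \ref{lem:count}}\label{app:count}

Let $\rho:=1/\lceil T^{1/J}\rceil$ and $\tau:=\min\{1,a\rho^{-s}\}$. Then $2^{-J}\le T\rho^J\le1$ and $T\varphi(\tau)\ge\mu(a)$. Divide $[-\frac12,\frac12]^J$ into cubes of side $\rho$; there are at least $T$ of them.

\emph{Step 1: interpolation formulas.} Rescale one cube to $[0,1]^J$, and let $F$ be the rescaled version of a function with $\norm f_s\le1$. We find $q\le T-1$ and a set $\Omega$ of positions for a target $x_0$ and $q$ donors on which \eqref{eq:C2} can be satisfied, with
\begin{equation}\label{eq:Omega}
\vol(\Omega)\ge c\varphi(\tau).
\end{equation}
The number of donors and the sum of the absolute weights will be bounded in terms of $(s,J)$. This bound defines $Q$.

Suppose $J\ge2$. Let $q_0$ be the dimension of the space of polynomials of degree less than $s$. Fix $q_0$ interior points of the unit cube at which interpolation by these polynomials is unique. By continuity, there are small balls around them such that any points $x_1,\dots,x_{q_0}$, one from each ball, have Lagrange polynomials $L_j$ with uniformly bounded coefficients. Using one more donor $x_*$, predict $F(x_0)$ by
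\[
F(x_*)+\sum_{j=1}^{q_0}\{L_j(x_0)-L_j(x_*)\}F(x_j).
\]
This is exact for polynomials of degree less than $s$. The Taylor remainder of $F$ has sup-norm and Lipschitz constant at most $C\rho^s$ on the unit cube, so the error is at most $C\rho^s\norm{x_0-x_*}$. If $T<q_0+2$, predict by $F(x_*)$ alone; the same bound holds because $\rho$ is then bounded below. Requiring $\norm{x_0-x_*}\le c\tau$ gives \eqref{eq:C2} and \eqref{eq:Omega}.

Suppose $J=1$, and put $p:=\gamma+1$. Take $x_0\in[0,\frac12]$ and donors at $x_0+h_j$, $j\le p$, where $h_1>0$, $h_j\le h_{j+1}/2$ for $j<p$, and $h_p\le\frac18$. If $T\ge p+2$, in which case $p=k$, add a donor with $h_{p+1}\in[\frac14,\frac12]$. Predict $F(x_0)$ by the polynomial that interpolates $F$ at the donors. The weights $\prod_{l\ne j}h_l/(h_l-h_j)$ are at most $2^p$ in absolute value.

With the added donor, Newton's formula shows that the absolute error is $h_1\cdots h_p$ times the absolute difference of two divided differences of $F$ of order $k$. That difference is at most $C\rho^s$. For noninteger $s$ this follows from H\"older continuity of $F^{(k)}$, and for integer $s$ each of the two terms obeys the bound. Without the added donor, $T=p+1\le s+1$, so $\rho$ is bounded below, and the error is $h_1\cdots h_p$ times a bounded divided difference of order $p$. In both cases the error is at most $C\rho^sh_1\cdots h_p$.

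It thus suffices that $h_1\cdots h_p\le z:=c\tau$, with $c$ small. For $p=1$ this gives \eqref{eq:Omega}. For $p\ge2$, restrict to $h_2\ge(2z)^{1/p}$, where $h_1\le z/(h_2\cdots h_p)$ implies $h_1\le h_2/2$. Integrating over $h_1$, and then over $\log h_2,\dots,\log h_p$, gives a volume of at least $cz\log^{p-1}(1/z)$. This proves \eqref{eq:Omega}.

\emph{Step 2: expected number of contrasts.} By the lower bound in Assumption \ref{as:main}(d), the covariates can be generated as follows. Each period is \emph{marked} independently with probability $2^{Jd}/M$. A marked period receives an independent uniform draw from $\mathcal X$. An unmarked period receives a draw from the remainder of its conditional density. Let $N$ be the largest number of disjoint contrasts that use only marked periods. It is a function of $T$ independent variables, namely the marks together with the uniform draws.

Where $v_t(\beta)\in[-\frac12,\frac12]^J$ and the rows of $Z_t$ have norm at most $\frac12$, the joint density of $(v_t(\beta),Z_t)$ and the event of being marked is $1/M$. Hence a period is marked, eligible as a target under \eqref{eq:C1}, and located at a given $v\in[-\frac12,\frac12]^J$ with density at least $c$. The same holds for donors. A period is marked and falls in a given cube with probability at most $2^{-J}\rho^J\le1/(2T)$. So the probability that a given cube contains exactly $q+1$ marked periods, and that they form a contrast, is at least
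\[
\binom T{q+1}(c\rho^J)^{q+1}\vol(\Omega)\Big(1-\frac1{2T}\Big)^T\ge c\varphi(\tau).
\]
Summing over cubes gives $\E N\ge c\mu$, where $\mu=\mu(a)$.

\emph{Step 3: concentration.} Removing the mark from one period lowers $N$ by at most one, and can do so only for the at most $(Q+1)N$ periods in a fixed optimal family. The Efron--Stein inequality (Boucheron, Lugosi and Massart, 2013, Chapter 3) bounds the variance by the expected sum of these squared changes. Thus $\Var N\le(Q+1)\E N$. The same argument gives $\Var N^*\le(Q+1)\E N^*$ for $N^*:=\min\{N,\lceil\mu\rceil\}$. By the Paley--Zygmund inequality,
\[
\P\{N>\E N/2\}\ge\frac14\cdot\frac{\E N}{\E N+Q+1}\ge c\min\{1,\mu\}.
\]
On this event $N\ge\max\{1,c\mu\}$, so $\E N^*\ge c\mu$.

If the first stage stops before reaching its cap, every contrast shares a period with a selected one. It therefore always selects at least $N^*/(Q+1)$ contrasts. Chebyshev's inequality for the sum of $n$ independent copies of $N^*$ completes the proof.\qed

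\subsection{Proof of Lemma \ref{lem:drift}}

Let $e_t:=G_i(v_t(\beta)+Z_t\Delta)-G_i(v_t(\beta))$. By \eqref{eq:C2}, $\bar g$ is within $Ma$ of $e_t-\sum_uw_ue_u$. In every period $|e_t|\le JM\norm{Z_t\Delta}_\infty\le JM\sqrt d\norm\Delta$, which gives the first claim.

If $b$ is within $\eta$ of $\Delta/\norm\Delta$, then \eqref{eq:C1} gives $Z_t\Delta\ge(\frac14-\sqrt d\eta)\norm\Delta$ for the target and $\norm{Z_u\Delta}_\infty\le2\sqrt d\eta\norm\Delta$ for the donors. By monotonicity and the choice of $\eta$,
\[
e_t-\sum_uw_ue_u\ge\Big(\frac{1/4-\sqrt d\eta}M-2QJM\sqrt d\eta\Big)\norm\Delta\ge\frac{\norm\Delta}{8M}.
\]
This gives the second claim.\qed

\subsection{Proof of Lemma \ref{lem:noise}}

Suppose individual $i$ has $K_i$ selected contrasts. Because they are disjoint, the sum of her residuals is a linear form in $y_i$ whose coefficient vector has squared norm at most $CK_i$. Its conditional variance is therefore at most $CmK_i$. The sum is also bounded by $CK_i$, so its conditional variance is at most $CK_i\lceil\mu\rceil$. Independence across individuals gives
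\[
\Var\big(S\mid(X_i,A_i)_{i\le n}\big)\le C\min\{m,\lceil\mu\rceil\}/K .
\]
By Lemma \ref{lem:count} and Chebyshev's inequality, the probability in question is at most
\[
\frac C{n\mu}+\frac{C\min\{m,\lceil\mu\rceil\}}{n\mu a^2}\le\frac C{I(a)},
\]
where we used $a\le1$ and $\mu/\lceil\mu\rceil\ge\frac12\min\{\mu,1\}$.\qed

\subsection{Proof of Lemma \ref{lem:interp}}\label{app:interp}

Here let $\rho:=T^{-1/J}$ and $\tau:=\delta\rho^{-s}$. Fix a smooth function $\chi$ that equals one for $\norm x\le\frac12$ and zero for $\norm x\ge1$. For a given $t$, use the coordinates $x=(v-W_t)/\rho$. Let $x_{(1)},x_{(2)},\dots$ be the positions of the other $W_u$, in order of increasing norm. Put $h_j:=\min\{1,\norm{x_{(j)}}\}$, and $h_j:=1$ for $j\ge T$.

\emph{Step 1: cardinal functions.} We construct a smooth $\psi_t$, supported within distance $\rho$ of $W_t$, such that
\begin{equation}\label{eq:cardinal}
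\psi_t(W_u)=\ind\{u=t\},\qquad\norm{\psi_t}_s\le C\rho^{-s}/D_t ,
\end{equation}
for a quantity $D_t$ defined below. The basic choice is
\[
\chi(x/h_{k+1})\prod_{j\le k:\,h_j<1}\big(1-x'x_{(j)}/h_j^2\big).
\]
It takes the required values. As a function of $x/h_{k+1}$, it is $\chi$ times a polynomial with coefficients at most $C\prod_{j\le k}(h_{k+1}/h_j)$. Returning to the variable $v$ multiplies the norm by at most $(\rho h_{k+1})^{-s}$. So \eqref{eq:cardinal} holds with $D_t$ equal to
\begin{equation}\label{eq:D1}
D^{(1)}:=h_1\cdots h_k\,h_{k+1}^{s-k}.
\end{equation}
We use this choice when $J=1$.

For $J\ge2$, let $\sigma$ be the sine of the angle between $x_{(1)}$ and $x_{(2)}$ if $h_2<1$, and let $\sigma:=1$ otherwise. We claim that, for some $\zeta\in[0,1)$ depending only on $s$, we can achieve
\begin{equation}\label{eq:DJ}
D_t:=h_1\sigma^{1/4}(h_2\cdots h_{k+2})^\zeta .
\end{equation}
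If $k=1$ or $h_2=1$, this follows from \eqref{eq:D1}. Otherwise there is a vector $\lambda$ with $\lambda'x_{(1)}=\lambda'x_{(2)}=1$ and $\norm\lambda\le2/(h_1\sigma)$. The function
\[
\chi(x/h_{k+2})(1-\lambda'x)\prod_{3\le j\le k+1:\,h_j<1}\big(1-x'x_{(j)}/h_j^2\big)
\]
satisfies \eqref{eq:cardinal} with $D^{(2)}:=h_1\sigma h_3\cdots h_{k+1}h_{k+2}^{s-k}$. We use the better of the two functions. We have
\[
\max\{D^{(1)},D^{(2)}\}\ge(D^{(1)})^{3/4}(D^{(2)})^{1/4}
=h_1\sigma^{1/4}h_2^{-1/4}(h_2\cdots h_k)\,h_{k+1}^{(1+3(s-k))/4}h_{k+2}^{(s-k)/4}.
\]
Since $h_2^{-1/4}\ge(h_2\cdots h_k)^{-1/(4(k-1))}$, each of $h_2,\dots,h_{k+2}$ can be given an exponent below one. This proves the claim.

\emph{Step 2: a volume bound.} For $0\le q\le\min\{k+2,T-1\}$, regard $D_t$ as a function $D$ of $q$ points in the unit ball, with $h_j=1$ for $j>q$. Then
\begin{equation}\label{eq:vol}
\vol\{D\le z\}\le C\varphi(z)\qquad\text{for all }z>0.
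\end{equation}
For $q=0$ the left side is $\ind\{z\ge1\}$. For $J\ge2$, integrate first over the radius $h_1$. This gives the bound $Cz^J\int\sigma^{-J/4}\prod_{j\ge2}h_j^{-\zeta J}$, and the integral is finite because $J/4<J-1$ and $\zeta<1$. For $J=1$ and $z\le1$, use
\[
\vol\{h\in[0,1]^p:h_1\cdots h_p\le z\}=z\sum_{j<p}\frac{\log^j(1/z)}{j!}
\]
with $p=\min\{q,k\}\le\gamma+1$. If $q>k$, also integrate the bound $\varphi(z/h_{k+1}^{s-k})\le h_{k+1}^{k-s}\varphi(z)$ over $h_{k+1}$.

\emph{Step 3: the exceptional set.} Let $N_t:=\#\{u:\norm{W_u-W_t}\le2\rho\}$, and define
\[
B:=\{t:D_t\le C_1\tau N_t\},\qquad f:=\sum_{t\notin B}e_t\psi_t .
\]
Then $f$ has the required values and support. For $C_1$ large, each summand has norm at most $c_0/(3N_t)$. If $\nu$ of the points $W_t$ lie within $\rho$ of some $v$, each of them has $N_t\ge\nu$. So the norms of the summands whose supports contain $v$ add up to at most $c_0/3$. A H\"older quotient involves two points, and hence $\norm f_s\le c_0$.

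It remains to bound $\P\{t\in B\}$. By Assumption \ref{as:main}(d), any $p$ of the $W_u$ have a joint density bounded by $C^p$. Writing $x_u:=(W_u-W_t)/\rho$, it follows that for every $\phi\ge0$ supported on a product of $q$ unit balls,
\begin{equation}\label{eq:factorial}
\E\Big[N_t^{J+2}\sum\phi(x_{u_1},\dots,x_{u_q})\Big]\le C\int\phi ,
\end{equation}
where the sum is over distinct periods other than $t$. Indeed, expand $N_t^{J+2}$ as a sum over tuples of periods, and integrate over $W_t$ and the rescaled positions of the other distinct periods involved. Each such period contributes a factor $C\rho^J=C/T$ and can be chosen in at most $T$ ways.

Now use $\ind\{t\in B\}\le\sum_{\nu\ge1}(N_t/\nu)^{J+2}\ind\{D_t\le C_1\tau\nu\}$. Take a union bound over the number $q$ of indexes $j\le k+2$ with $h_j<1$, and over the corresponding periods. By \eqref{eq:factorial}, \eqref{eq:vol} and \eqref{eq:doubling},
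\[
\P\{t\in B\}\le C\sum_{\nu\ge1}\nu^{-J-2}\varphi(C_1\tau\nu)\le C\varphi(\tau).
\]
Summing over $t$ gives $\E|B|\le C\mu(\delta)$.\qed

\subsection{Proof of Theorem \ref{thm:rate}(i)}

Let $E_l$ be the event that $K\ge1$ and $|S-\bar S|\le a_l$ at $(\beta,b,a_l)$, for all $b\in\mathcal D$ and all $\beta\in\mathcal N_l$ within $5\delta_l$ of $\beta_0$. These pairs form a deterministic set of bounded size, so $\P(E_l^c)\le C/I(a_l)$ by Lemma \ref{lem:noise}.

Suppose that $E_l$ holds and $\norm{\hat\beta^{(l-1)}-\beta_0}\le\delta_{l-1}$. All candidates in \eqref{eq:est} then lie within $5\delta_l$ of $\beta_0$, and one lies within $a_l$. By Lemma \ref{lem:drift}, the criterion at this candidate is at most $(M_1+M+1)a_l$. At any candidate farther than $\delta_l$ from $\beta_0$, it exceeds
\[
\delta_l/(8M)-(M+1)a_l=(M_1+M+1)a_l .
\]
Hence $\norm{\hat\beta^{(l)}-\beta_0}\le\delta_l$. This inequality holds for $l=0$, so by induction it holds on $E_1\cap\dots\cap E_l$. Whatever happens at later steps, they move the estimate by at most $3\delta_l$ in total. If $a_l\ge r$, monotonicity of $I(a)/a^2$ gives
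\[
\P\{\norm{\hat\beta-\beta_0}>4\delta_l\}\le\sum_{j\le l}\frac C{I(a_j)}\le\frac{Cr^2}{a_l^2}.
\]
We may assume $x\ge8/\kappa$ and $xr<2$, since otherwise the claim is trivial. Choose $l$ with $xr/8<\delta_l\le xr/4$. Then $a_l\ge r\ge1/(nT)$, so step $l$ is carried out, and the bound $Cx^{-2}$ follows. Integrating it gives $\mathcal R(\mathcal P_m)\le Cr$.\qed

\subsection{Proof of Theorem \ref{thm:rate}(ii)}\label{app:lower}

Let
\[
G^\circ(v):=\frac{\sum_je^{v_j}}{1+\sum_je^{v_j}} .
\]
Choose $c_0>0$ so that $G^\circ$, $1-G^\circ$ and all $\partial_jG^\circ$ are at least $2c_0$ on $\mathcal V$. For $M$ large, $G^\circ+f$ is an admissible link whenever $f$ is smooth and $\norm f_s\le c_0$.

For $\delta\le c_0$, let $\beta^0:=0$, $\beta^1:=(\delta,0,\dots,0)'$ and
\[
e_t:=G^\circ(v_t(\beta^1))-G^\circ(W_t),
\]
so that $|e_t|\le\delta$. Take $B$ and $f$ from Lemma \ref{lem:interp}. Model 0 has coefficient $\beta^0$ and link $G^\circ+f$. Model 1 has coefficient $\beta^1$ and link $G^\circ$. In both, the fixed effect is the link itself.

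To generate the outcomes, split $B$ into $\lceil|B|/m\rceil$ groups of at most $m$ periods. Give each group an independent random sign $\xi$, with mean $0$ in Model 0 and mean $\delta/c_0$ in Model 1. Given the covariates and the signs, let the $y_t$ be independent Bernoulli variables, with the following means in both models:
\[
G^\circ(W_t)+e_t\quad(t\notin B),\qquad G^\circ(W_t)+c_0\xi e_t/\delta\quad(t\in B).
\]
Averaging over the signs gives $(G^\circ+f)(W_t)$ in Model 0 and $G^\circ(v_t(\beta^1))$ in Model 1, for every $t$. The conditional covariance matrix is block diagonal with blocks of size at most $m$. So both models belong to $\mathcal P_m$.

The data distributions differ only through the signs, and each sign contributes at most $(\delta/c_0)^2$ to the Kullback--Leibler divergence of Model 1 from Model 0. The total divergence is at most
\[
Cn\delta^2\,\E\lceil|B|/m\rceil\le Cn\delta^2\big(\P\{B\ne\emptyset\}+\E|B|/m\big)\le CI(\delta).
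\]
For $\delta=cr$ with $c$ small, $I(\delta)\le c^2$. Pinsker's inequality and the two-point inequality complete the proof.

When $J=1$, both links are smooth, strictly increasing distribution functions on $\R$. Given the outcomes, draw $\epsilon_t$ from the link, conditioned on $\epsilon_t\le v_t(\beta_0)$ if $y_t=1$ and on $\epsilon_t>v_t(\beta_0)$ otherwise. Each $\epsilon_t$ then has the link as its conditional distribution, which realizes both models in the form \eqref{eq:manski}.\qed

\subsection{Proof of Corollary \ref{cor:binary} and the Formulas in Theorem \ref{thm:multi}}

For $m=1$, $I(a)\asymp na^2\mu(a)$. With $x:=T^{s/J}r$ and $\nu:=nT^{1-2s/J}$, the equation $I(r)=1$ gives $\nu x^2\varphi(x)\asymp1$. Thus $x\asymp\nu^{-1/2}$ if $\nu\le1$, and $x\asymp\{\nu\log^\gamma(e+\nu)\}^{-1/(J+2)}$ if $\nu>1$. This is the stated rate, and it is of order $(nT)^{-1/2}$ exactly when $\nu$ is bounded.

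For $m=T$, we have $\mu/T\le\min\{\mu,1\}$. Hence $I(a)\asymp\min\{na^2,na^2\mu(a)\}$ and $r\asymp\max\{n^{-1/2},r(n,T,1)\}$.

For any $m$, \eqref{eq:doubling} shows that $r=O(n^{-1/2})$ if and only if $\mu(n^{-1/2})$ is bounded away from zero. By the definition of $\varphi$, this holds if and only if $T^{s/J}n^{-1/2}$ is at least a constant multiple of $(T\log^\gamma T)^{-1/J}$.\qed

\subsection{Proof of Theorem \ref{thm:normal}}

For $m=1$ we have $\frac12\le nr^2\mu(r)\le1$. By \eqref{eq:doubling},
\[
n\mu(a)\ge\tfrac12\omega^{-J}r^{-2}\to\infty,\qquad n\mu(a)a^2\le\omega^{-2}\to0 .
\]
By Lemma \ref{lem:count}, with probability tending to one the number $K$ of retained contrasts is of order $n\mu(a)$. Condition on $(X_i,A_i)_{i\le n}$. The residuals are independent and bounded by $Q+1$, and each has variance at least $1/M$ because its target has weight one.

At $\beta_0$, Lemma \ref{lem:drift} gives $|\bar g|\le Ma$, so $K^{-1/2}\sum\bar g\to0$. Chebyshev's inequality gives $\sum g^2/\sum\Var g\to1$ in probability. Lyapunov's theorem then yields (i). For (ii), take $b\in\mathcal D$ within $\eta$ of the direction of $\beta_0-\beta$. Then
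\[
K^{-1/2}\sum g\ge\sqrt K\,\norm{\beta-\beta_0}/(8M)-O_p(1)\overset p\longrightarrow\infty ,
\]
while $\sum g^2\le(Q+1)^2K$.\qed

\subsection{Proof of Theorem \ref{thm:iid}}

The upper bound follows from Theorem \ref{thm:rate}. Write $N:=nT$, and keep $G^\circ,c_0,\beta^0,\beta^1$ from Appendix \ref{app:lower}. Comparing $\beta^0$ with $\beta^1$ under the common link $G^\circ$ and uniform covariates gives the lower bound $cN^{-1/2}$. We may therefore assume that $N$ is large and $n\ge T^{2s/J-1}$. It suffices to construct two models within $1/2$ in total variation when
\[
\delta:=N^{-\alpha}(nT^{s+1})^{-1/(J+2)} .
\]
Fix an integer $R>2(s+2J)/\alpha$; constants may now depend on $R$ and $\alpha$. Set
\[
\lambda:=N^{-2/R},\qquad T':=32T\log N,\qquad\ell:=(\lambda/T')^{1/J},\qquad\tau:=\delta\ell^{-s}\lambda^{-2}.
\]
For large $N$ we have $\delta\le N^{-\alpha}T^{-s/J}\le\ell$ and $\log(1/\tau)\le C\log N$. In this proof $x=(W,Z)$ denotes a point of $\mathcal X$, $v^1:=W+Z\beta^1$, and $\mathsf U$ is the uniform distribution on $\mathcal X$.

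The plan is to perturb the link and the covariate density jointly in small cells, so that the two models nearly agree on any $R$ observations in a cell.

\emph{Step 1: local states.} Consider the $O(\ell^{-J})$ points $z\in\mathbb Z^J$ for which $\ell(z+[0,1)^J)$ meets $[-1,1]^J$. For one such $z$, write $w:=W/\ell-z$, and define the cell $\mathcal C:=\{x\in\mathcal X:\norm w_\infty\le2R+2\}$. Let $\chi_j$ be a fixed smooth function of $w$ that equals one for $\norm w_\infty\le2j$ and zero for $\norm w_\infty\ge2j+1$.

Let $\Pi$ be the space of polynomials in $w$ of degree less than $R$. Lagrange interpolation in the coefficient space gives a finite set $\Pi_0\subset\Pi$ and polynomial maps $L_P:\Pi\to\R$ such that
\begin{equation}\label{eq:nodes}
\Psi(\cdot)=\sum_{P\in\Pi_0}L_P(\cdot)\Psi(P)\quad\text{for every polynomial map }\Psi:\Pi\to\R\text{ of degree at most }R .
\end{equation}

Let $c_2>0$ be a small constant. A \emph{state} of level $j\le R$ is a pair $\mathsf a=(q,f)$ of the following kind. The function $q$ is measurable, equals one off $\mathcal C$, and satisfies $|q-1|\le c_2$. The function $f$ is of the form $f(W)=c_2\ell^s\sum_{l=1}^j\chi_l(w)P_l(w)$ with $P_l\in\Pi_0$. Define
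\[
h^0_{\mathsf a}(x):=f(W),\qquad h^1_{\mathsf a}(x):=f(v^1)+\ind\{w\in[0,1)^J\}\{G^\circ(v^1)-G^\circ(W)\}.
\]
The difference $e_{\mathsf a}:=h^1_{\mathsf a}-h^0_{\mathsf a}$ is bounded by $C\delta$. Since $\delta\le\ell$, it vanishes outside the set where $\chi_{j+1}=1$.

In Model $\iota\in\{0,1\}$, each individual draws a state for each cell independently, from a distribution $\pi_\iota$ constructed below for that cell. These states are her fixed effect. Her covariate density is proportional to $q_*:=\prod_zq_z$, and her outcome is Bernoulli with mean
\[
h(x):=G^\circ(W)+\sum_zh^\iota_{\mathsf a_z}(x)=\Big(G^\circ+\sum_zf_z\Big)(W+Z\beta^\iota).
\]
The cells have bounded overlap. For $c_2$ small, therefore, $\frac12\le q_*\le2$ and $\norm{\sum_zf_z}_s\le c_0$, and both models belong to $\mathcal P^{\rm iid}$.

\emph{Step 2: representing symmetric functions.} For a function $H$ on $\mathcal C^p$, let $\norm H_\otimes$ be the infimum of $\sum_l|b_l|$ over countable representations
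\[
H=\sum_lb_l\prod_{i\le p}\phi_{li}(x_i),\qquad|\phi_{li}|\le1 .
\]
This norm is submultiplicative. We need two facts.

(F1) For a fixed smooth, compactly supported $\phi$ and $0<\varrho\le C$, the function $\phi((w_i-w_j)/\varrho)$ has bounded norm. To see this, expand $\phi(\cdot/\varrho)$ in a Fourier series on a large fixed cube. The coefficient at $\nu\in\mathbb Z^J$ is at most $C\varrho^J(1+\varrho\norm\nu)^{-J-1}$, and these bounds have a bounded sum. A sine or cosine of a linear form in $w_i-w_j$ has norm at most two.

(F2) If $1\le p\le R$ and $H$ is symmetric, there is a countably supported signed measure $\nu$ on admissible functions $q$, of total variation at most $C\norm H_\otimes$, such that
\[
\int q^{\otimes p}d\nu=H,\qquad\int q^{\otimes p'}d\nu=0\quad\text{for }p'\in\{0,\dots,R\}\setminus\{p\}.
\]
By symmetrization and polarization, it suffices to treat $H=\phi^{\otimes p}$ with $|\phi|\le1$. Take $q=b_1+b_2\phi$ on $\mathcal C$. Then $q^{\otimes p'}$ is a homogeneous polynomial of degree $p'$ in $(b_1,b_2)$. Its coefficient on $b_1^0b_2^p$ is $H$ if $p'=p$ and zero otherwise. On polynomials of degree at most $R$, this coefficient is a fixed linear combination of values on a finite grid arbitrarily close to $(1,0)$. That combination defines $\nu$.

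\emph{Step 3: matching moments.} For $p\le R$, $\mathcal S\subseteq\{1,\dots,p\}$ and $\mathbf x\in\mathcal C^p$, put
\[
\Phi^\iota(\mathsf a):=\prod_{i\le p}q(x_i)\prod_{i\in\mathcal S}h^\iota_{\mathsf a}(x_i),\qquad
\omega_p(\mathbf x):=\ind\Big\{\prod_{l\ne i}\norm{w_i-w_l}\le2^R\tau\text{ for some }i\le p\Big\}.
\]
We claim that, for each state $\mathsf a$ of level $j<R$, there is a countably supported signed measure $\nu_{\mathsf a}$ on states of level $j+1$, of total mass zero and total variation at most $\lambda$, such that for all $(p,\mathcal S,\mathbf x)$,
\begin{equation}\label{eq:onestep}
\Big|\Phi^1(\mathsf a)-\Phi^0(\mathsf a)-\int\Phi^0d\nu_{\mathsf a}\Big|\le C\delta\,\omega_p(\mathbf x).
\end{equation}

Take a smooth $\psi\ge0$, supported in $\{\frac12\le\norm w\le2\}$, with $\sum_{\varrho\in2^{\mathbb Z}}\psi(w/\varrho)=1$ for $w\ne0$. Define $P_{\mathbf x}\in\Pi$ by
\[
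P_{\mathbf x}(w):=\sum_{i\le p}\frac{e_{\mathsf a}(x_i)}{c_2\ell^s}\sum_{\prod_{l\ne i}\varrho_l\ge\tau}\ \prod_{l\ne i}\psi\Big(\frac{w_i-w_l}{\varrho_l}\Big)\frac{(w-w_l)'(w_i-w_l)}{\norm{w_i-w_l}^2},
\]
where the inner sum is over dyadic tuples $(\varrho_l)_{l\ne i}$. This polynomial is symmetric in $\mathbf x$. At $w_i$, the function $c_2\ell^s\chi_{j+1}P_{\mathbf x}$ equals $e_{\mathsf a}(x_i)$ times a number in $[0,1]$, and that number is one if $\omega_p(\mathbf x)=0$.

Only tuples with all $\varrho_l\le C$ contribute, and there are at most $C\log^RN$ of them. By (F1), the coefficients of the $l$th factor have norm at most $C/\varrho_l$. Each coefficient of $P_{\mathbf x}$, as a function of $\mathbf x$, therefore has norm at most
\[
C\delta\ell^{-s}\tau^{-1}\log^RN=C\lambda^2\log^RN .
\]
By \eqref{eq:nodes}, up to an error of $C\delta\omega_p$, the difference $\Phi^1(\mathsf a)-\Phi^0(\mathsf a)$ equals
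\[
\sum_{P\in\Pi_0}H_{p,P}(\mathbf x)\prod_{i\in\mathcal S}\big\{f(W_i)+c_2\ell^s\chi_{j+1}(w_i)P(w_i)\big\},
\]
where $H_{p,P}(\mathbf x):=\{L_P(P_{\mathbf x})-L_P(0)\}\prod_{i\le p}q(x_i)$. This function is symmetric, does not depend on $\mathcal S$, and has norm at most $C\lambda^2\log^RN$. Apply (F2) to it, pair the resulting densities with $f+c_2\ell^s\chi_{j+1}P$, and sum over $1\le p\le R$ and $P\in\Pi_0$. This gives $\nu_{\mathsf a}$, whose total variation is at most $\lambda$ for large $N$. The claim is proved.

To obtain probability distributions, let $\sigma_0$ be the unit mass at the state $(1,0)$, and let $\sigma_{j+1}:=\int|\nu_{\mathsf a}|\,\sigma_j(d\mathsf a)$. With $\Sigma\ge1$ the total mass of $\sum_{j\le R}\sigma_j$, define
\[
\pi_1:=\frac1\Sigma\sum_{j\le R}\sigma_j,\qquad\pi_0:=\pi_1+\frac1\Sigma\sum_{j<R}\int\nu_{\mathsf a}\,\sigma_j(d\mathsf a).
\]
Both are nonnegative and have mass one. States of level $R$ are left uncorrected, but their mass is at most $\lambda^R$. So \eqref{eq:onestep} gives
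\begin{equation}\label{eq:match}
\Big|\int\Phi^1d\pi_1-\int\Phi^0d\pi_0\Big|\le C\delta\{\omega_p(\mathbf x)+\lambda^R\},
\end{equation}
and the left side is zero for $p=0$. The volume formula in Step 2 of Appendix \ref{app:interp}, applied to the $J$th powers of the distances, gives
\begin{equation}\label{eq:omega}
\ell^{-Jp}\int_{\mathcal C^p}\omega_p\,d\mathsf U^{\otimes p}\le C\tau^J\log^RN .
\end{equation}

\emph{Step 4: distance between the models.} Replace each individual's sample by a Poisson process with intensity $T'q_*\,d\mathsf U$, with an outcome attached to each point. With probability tending to one, all $n$ processes have at least $T$ points. Drawing $T$ points at random from each then reproduces the panel. It is therefore enough to show that the two Poisson experiments are close.

Color the cells with a bounded number of colors, so that cells of one color are disjoint. Pass from Model 0 to Model 1 one color at a time, replacing $(\pi_0,h^0)$ by $(\pi_1,h^1)$. Throughout, $h$ stays bounded away from zero and one. Consider one such step and condition on the states of all other colors. The processes in the cells being changed are then independent, and the process outside them is unaffected.

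In one cell, the likelihood of $p$ points and their outcomes, relative to $(T'\mathsf U)^{\otimes p}/p!$, is
\[
\exp\Big(-T'\int_{\mathcal C}q_*\,d\mathsf U\Big)\prod_{i\le p}q_*(x_i)h(x_i)^{y_i}\{1-h(x_i)\}^{1-y_i}.
\]
The exponent is $O(\lambda)$, so for $p\le R$ the likelihood is bounded below. Expand the exponential to order $R-p$, with remainder $O(\lambda^{R-p+1})$. The term of order $u$ is a bounded linear combination of the moments $\Phi^\iota$ on $p+u$ points, with the last $u$ points integrated against $T'\mathsf U$. The coefficients depend only on the states of the other colors.

We can thus bound the difference of the two mixture likelihoods by \eqref{eq:match}. Square it, apply the Cauchy--Schwarz inequality to the integrated points, and use \eqref{eq:omega}. More than $R$ points occur with probability $O(\lambda^{R+1})$. Hence the squared Hellinger distance in the cell is at most
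\[
C\lambda\delta^2(\tau^J\log^RN+\lambda^{2R})+C\lambda^{R+1}.
\]
The factor $\lambda$ in the first term appears because only moments with $p+u\ge1$ differ.

Squared Hellinger distance is subadditive over independent components and jointly convex. Summing over cells and individuals, and using the triangle inequality over colors, bounds it for the whole experiment by
\[
CnT'(\delta^2\tau^J\log^RN+\lambda^R)\le C\big(N^{-\alpha(J+2)+2(s+2J)/R}+N^{-1}\big)\log^{R+s+1}N .
\]
This tends to zero by the choice of $R$. The two-point inequality completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:mc}}

The upper bound is Theorem \ref{thm:rate}(i) applied to $y_{it}$. For the lower bound we perturb the logit surplus function $\Lambda(v):=\log(1+\sum_je^{v_j})$. Its gradient is the vector of choice probabilities, and $\sum_j\partial_j\Lambda=G^\circ$. Let $e_t:=\nabla\Lambda(v_t(\beta^1))-\nabla\Lambda(W_t)$, so that $\norm{e_t}\le C\delta$.

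\emph{Step 1: interpolation by gradients.} Use the notation of Appendix \ref{app:interp}, and put $h_0:=0$. Let $p\le k$ be the largest index with $h_p\le h_{p+1}/4$. Then $h_{p+1}\ge4^{-k}h_{k+1}$. Choose orthonormal coordinates in which every coordinate of $x_{(j)}$, $j\le p$, is at least $ch_j$ in absolute value. A uniformly random rotation has this property with positive probability when $c$ is small. In these coordinates define
\[
F_t:=\rho\,\chi(x/h_{p+1})\sum_{l=1}^Je_{t,l}\int_0^{x_l}\prod_{j\le p}\Big(1-\frac z{x_{(j),l}}\Big)dz .
\]
The cutoff equals one near $0,x_{(1)},\dots,x_{(p)}$. It vanishes, together with its gradient, at the other points. So the gradient in $v$ satisfies $\nabla F_t(W_u)=e_t\ind\{u=t\}$, and
\[
\norm{\nabla F_t}_s\le C\delta(\rho h_{p+1})^{-s}\prod_{j\le p}\frac{h_{p+1}}{h_j}\le\frac{C\delta\rho^{-s}}{D^{(1)}} .
\]
The volume calculation for $J=1$, applied to the variables $h_j^J$, shows that $D^{(1)}$ satisfies \eqref{eq:vol} with $\gamma=\min\{k,T-1\}-1$. Define $\mu$ with this $\gamma$. Step 3 of Appendix \ref{app:interp} then gives a set $B$ with $\E|B|\le C\mu(\delta)$ and a smooth function $F:=\sum_{t\notin B}F_t$, supported in $[-2,2]^J$, such that $\nabla F(W_t)=e_t\ind\{t\notin B\}$ and $\norm{\nabla F}_s$ is below any prescribed constant.

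\emph{Step 2: random utility representation.} We use the Williams--Daly--Zachary argument (McFadden, 1981). Let $P_0:=1-\sum_j\partial_j(\Lambda+F)$ and $f_\epsilon:=(-1)^J\partial_1\cdots\partial_JP_0$. When $F=0$,
\[
f_\epsilon(v)=J!\,e^{\sum_jv_j}\Big(1+\sum_je^{v_j}\Big)^{-J-1},
\]
which is bounded below on $[-2,2]^J$. Since $s\ge J$, the perturbation leaves $f_\epsilon$ positive. Since $F$ has compact support, $f_\epsilon$ is a probability density with $\P\{\epsilon\ge v\}=P_0(v)$. Therefore
\[
\E\max\{0,v_1-\epsilon_1,\dots,v_J-\epsilon_J\}=\int_0^\infty\{1-P_0(v_1-z,\dots,v_J-z)\}\,dz=(\Lambda+F)(v).
\]
Differentiating shows that model \eqref{eq:rum} with error density $f_\epsilon$ has choice probabilities $\nabla(\Lambda+F)$.

\emph{Step 3: the two models.} Repeat Appendix \ref{app:lower} with the probability vectors $\nabla\Lambda(W_t)+e_t$ for $t\notin B$ and $\nabla\Lambda(W_t)+c_0\xi e_t/\delta$ for $t\in B$, reducing $c_0$ if necessary. Draw $\epsilon_t$ from the relevant error density, conditioned on producing the realized choice. Both models belong to $\mathcal P_m^{\rm mc}$, and the same divergence bound gives the lower bound $c\,\underline r$.

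For $a\ge(2nT)^{-1/2}$, changing $\gamma$ multiplies $I(a)$ by at most $C\log^{k-1}(nT)$. Since $I(a)/a^2$ is nondecreasing, $r\le C\underline r\log^{(k-1)/2}(nT)$. Finally, the proof of Corollary \ref{cor:binary} shows that for $m=1$ and either value of $\gamma$, the rate is of order $(nT)^{-1/2}$ exactly when $nT^{1-2s/J}$ is bounded.\qed

\end{document}
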